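# A short proof of the error bounds and bounded level sets for a class of penalized NCP-functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Huang and She proved that their penalized merit function for the nonlinear complementarity problem provides an error bound when the underlying map is a uniform $P$-function. The bound is global if the penalty parameter is positive, and holds on bounded sets if it is zero. We give a short proof of this theorem for the full range of parameters, in which one triangle inequality replaces all the case analysis. The same observation gives a direct proof of their theorem on bounded level sets, which covers uniform $P$-functions and, with a positive penalty, monotone strictly feasible problems. Both proofs need only continuity of the map in place of differentiability.

**Keywords** NCP-function · Natural residual · Triangle inequality · Bounded level sets · Error bounds

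## 1 Introduction

Let $F=(F_1,\dots,F_n)^T:\mathbb R^n\to\mathbb R^n$ be continuous. The nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Call a pair $(a,b)\in\mathbb R^2$ *complementary* if $a\ge0$, $b\ge0$ and $ab=0$. Then (1) says that every pair $(x_i,F_i(x))$ is complementary, and the following notion turns this condition into a system of equations.

**Definition 1.1** An NCP-function is a real function on $\mathbb R^2$ whose zeros are exactly the complementary pairs.

The basic examples are $\min\{a,b\}$ and the Fischer–Burmeister (FB) function $\sqrt{a^2+b^2}-(a+b)$ [7]. Chen and Pan [5] studied the version of the latter in which the Euclidean norm is replaced by the $p$-norm. Hu, Huang and Chen [8] enlarged that family to

$$\phi_{\theta,p}(a,b):=\big[\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big]^{1/p}-(a+b), \tag{2}$$

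where $p>1$ and $\theta\in(0,1]$. Chen, Huang and She [4] added a penalty term of weight $\alpha\ge0$ and obtained the merit function

$$\Psi_{\alpha,\theta,p}(x):=\frac12\sum_{i=1}^n\Big[\alpha\big(\max\{0,x_iF_i(x)\}\big)^2+\phi_{\theta,p}\big(x_i,F_i(x)\big)^2\Big]. \tag{3}$$

Their main theorem [4, Theorem 3.4] bounds the distance to the solution in terms of (3) when $F$ is a uniform $P$-function, globally if $\alpha>0$ and on bounded sets if $\alpha=0$. Its companion [4, Theorem 3.3] gives two sufficient conditions for bounded level sets. We reprove these results as Theorems 3.2 and 3.1, respectively.

Most of the work behind the error bound lies in estimating the scalar function (2). Tseng [12, Lemma 3.1] showed that the FB function and $\min\{a,b\}$ have comparable absolute values. Chen, Gao and Pan [3, Lemma 3.2] extended this to $\phi_{1,p}$. The extension to $\phi_{\theta,p}$ in [4, Lemma 3.3] uses their result and eight further estimates spread over four subcases. The proof of the error bound in [4] also needs a second scalar inequality, checked in three cases, and two more estimates imported from [3].

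Our proof starts from the fact that subtracting $m=\min\{a,b\}$ from both coordinates of $(a,b)$ gives a complementary pair. The first term of (2) is a norm whose value at such a pair is known exactly, so the triangle inequality compares $\phi_{\theta,p}$ with $m$ at once. This treats all signs and all parameters together, gives the best constants, and does not use the earlier special cases. No second estimate of $\phi_{\theta,p}$ is needed.

The other ingredients are known ideas. Expanding the product in the uniform $P$-property at the solution is the usual route to error bounds of this type; see [9] and [3]. Testing monotonicity against a strictly feasible point is the approach to level sets in Chen, Chen and Kanzow [2]. Shifting a point by its natural residual underlies Pang's error bound [11]. Closest in spirit to our lemma is the extension of Tseng's inequality to symmetric cones by Bi, Pan and Chen [1], which, as we recall it, also compares the FB function with twice the natural residual. Our contribution is the norm argument of Lemma 3.1, which we have not seen elsewhere, and the resulting shortening of the proofs.

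Section 2 collects the definitions. Section 3 contains the lemma and the two theorems, and Sect. 4 closes with some remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm and inequalities between vectors are componentwise. We fix $p>1$, $\theta\in(0,1]$ and $\alpha\ge0$, and write $\phi=\phi_{\theta,p}$ and $\Psi=\Psi_{\alpha,\theta,p}$. The level sets of $\Psi$ are $\mathcal L(\Psi,c):=\{x\in\mathbb R^n\mid\Psi(x)\le c\}$. The natural residual $r(x)\in\mathbb R^n$ has components

$$r_i(x):=\min\{x_i,F_i(x)\}.$$

## 2 Preliminaries

The hypotheses of the two theorems involve the following standard notions.

**Definition 2.1**

(a) $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ whenever $x,y\in\mathbb R^n$.

(b) $F$ is a *uniform $P$-function with modulus $\mu>0$* if for any $x,y\in\mathbb R^n$ some index $i$ satisfies
$$\mu\|x-y\|^2\le(x_i-y_i)\big(F_i(x)-F_i(y)\big).$$

(c) The NCP is *strictly feasible* if $y>0$ and $F(y)>0$ for some $y\in\mathbb R^n$.

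It is classical that the NCP has exactly one solution when $F$ is a continuous uniform $P$-function; see Moré [10] or [6, Sect. 3.5]. The statement of the error bound presupposes this fact, both in [4] and here. It plays no part in the estimates.

## 3 Properties of the penalized merit function

We first compare $\phi$ with the minimum function. The two theorems then follow from this comparison, independently of each other.

**Lemma 3.1** *Let $\nu:=(2\theta)^{1/p}$, so that $\nu<2$. For all $(a,b)\in\mathbb R^2$,*

$$(2-\nu)\,|\min\{a,b\}|\le|\phi(a,b)|\le(2+\nu)\,|\min\{a,b\}|. \tag{4}$$

*Proof* Write $\phi(a,b)=N(a,b)-(a+b)$. Here $N(a,b)$ is the $p$-norm of the vector
$$\big(\theta^{1/p}a,\ \theta^{1/p}b,\ (1-\theta)^{1/p}(a-b)\big),$$
so $N$ is a norm on $\mathbb R^2$, with $N(1,0)=N(0,1)=1$ and $N(1,1)=\nu$.

Put $m=\min\{a,b\}$. The point $(a-m,b-m)$ lies on a nonnegative coordinate half-axis, so $N(a-m,b-m)=a+b-2m$. By the triangle inequality,

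$$|\phi(a,b)+2m|=|N(a,b)-N(a-m,b-m)|\le N(m,m)=\nu|m|,$$

which gives (4). □

The two constants in (4) are attained at $(1,1)$ and $(-1,-1)$. For $\theta<1$ they improve the constants $2\mp2^{1/p}$ of [4, Lemma 3.3].

Set $C:=\sqrt2/(2-\nu)$. Every term of (3) is nonnegative, so (3) and the lower bound in (4) give, for all $x$ and $i$,

$$\|r(x)\|\le C\sqrt{\Psi(x)},\qquad\text{and}\qquad x_iF_i(x)\le\sqrt{2/\alpha}\,\sqrt{\Psi(x)}\quad\text{if }\alpha>0. \tag{5}$$

These are the only estimates involving $\Psi$ that we need.

**Theorem 3.1** ([4, Theorem 3.3]) *Let $F$ be continuous, and assume one of the following:*

(a) *$\alpha>0$, $F$ is monotone and the NCP is strictly feasible;*

(b) *$\alpha\ge0$ and $F$ is a uniform $P$-function.*

*Then $\mathcal L(\Psi,c)$ is bounded for every $c\in\mathbb R$.*

*Proof* Let $x$ range over $\mathcal L(\Psi,c)$ and write $r=r(x)$. By (5), $r$ stays bounded, so it is enough to bound $x-r$. Note that

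$$x-r\ge0,\qquad F(x)-r\ge0,\qquad (x_i-r_i)\big(F_i(x)-r_i\big)=0\quad\text{for all }i. \tag{6}$$

(a) Fix $y>0$ with $\delta:=\min_iF_i(y)>0$. Using in turn $x-r\ge0$, monotonicity, and $F(x)\ge r$, we obtain

$$\begin{aligned}
\delta\|x-r\|&\le\langle F(y),x-r\rangle\\
&\le\langle x,F(x)\rangle+\langle y,F(y)\rangle-\langle y,F(x)\rangle-\langle F(y),r\rangle\\
&\le\langle x,F(x)\rangle+\langle y,F(y)\rangle-\langle y+F(y),r\rangle.
\end{aligned}$$

By (5), the last line is bounded above on $\mathcal L(\Psi,c)$.

(b) Apply Definition 2.1(b) to the points $x$ and $r$, and use the equality in (6). For some $i$,

$$\mu\|x-r\|^2\le(x_i-r_i)\big(F_i(x)-F_i(r)\big)=(x_i-r_i)\big(r_i-F_i(r)\big)\le\|x-r\|\,\|r-F(r)\|.$$

Thus $\|x-r\|\le\|r-F(r)\|/\mu$. This is bounded because $r$ is bounded and $F$ is continuous. □

We now prove the main theorem.

**Theorem 3.2** ([4, Theorem 3.4]) *Let $F$ be a continuous uniform $P$-function with modulus $\mu>0$, and let $x^*$ be the solution of the NCP.*

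(a) *If $\alpha>0$, there is $\kappa_1>0$ such that*
$$\|x-x^*\|\le\kappa_1\Psi(x)^{1/4}\qquad\text{for all }x\in\mathbb R^n.$$

(b) *If $\alpha=0$ and $S\subset\mathbb R^n$ is bounded, there is $\kappa_2>0$ such that*
$$\|x-x^*\|\le\kappa_2\Psi(x)^{1/4}\le\kappa_2\Big(\max\big\{\Psi(x),\sqrt{\Psi(x)}\big\}\Big)^{1/2}\qquad\text{for all }x\in S.$$

*Proof* Put $M:=\max_j\big(x_j^*+F_j(x^*)\big)$. Given $x$, take the index $i$ supplied by Definition 2.1(b) for $x$ and $x^*$. The pair $(x_i^*,F_i(x^*))$ is complementary, and both $-x_i$ and $-F_i(x)$ are at most $|r_i(x)|$. Therefore

$$\begin{aligned}
\mu\|x-x^*\|^2&\le(x_i-x_i^*)\big(F_i(x)-F_i(x^*)\big)\\
&=x_iF_i(x)-x_i^*F_i(x)-F_i(x^*)\,x_i\\
&\le x_iF_i(x)+M|r_i(x)|.
\end{aligned} \tag{7}$$

(a) By (5), the last line is at most $\big(\sqrt{2/\alpha}+MC\big)\sqrt{\Psi(x)}$. The claim follows with
$$\kappa_1=\Big[\big(\sqrt{2/\alpha}+MC\big)/\mu\Big]^{1/2}.$$

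(b) By continuity, there is $B>0$ with $|x_j|\le B$ and $|F_j(x)|\le B$ for all $x\in S$ and all $j$. One of the two factors of $x_iF_i(x)$ equals $r_i(x)$, so $x_iF_i(x)\le B|r_i(x)|$ for $x\in S$. By (5), the last line of (7) is then at most $(B+M)C\sqrt{\Psi(x)}$. The first inequality follows with
$$\kappa_2=\big[(B+M)C/\mu\big]^{1/2},$$
and the second is immediate. □

## 4 Conclusions

The error bound of Chen, Huang and She follows from one triangle inequality and the expansion (7). Their theorem on level sets follows from the same triangle inequality and (6), with no argument by subsequences.

The proofs use the formula (2) only through the facts that $N$ is a norm, $N(1,0)=N(0,1)=1$ and $N(1,1)<2$. Hence Lemma 3.1, with $\nu=N(1,1)$, and Theorems 3.1 and 3.2, under the same hypotheses on $F$ and $\alpha$, hold for $\phi(a,b)=N(a,b)-(a+b)$ with any such norm. It need not be smooth or symmetric. Among norms with $N(1,0)=N(0,1)=1$, the condition $N(1,1)<2$ cannot be dropped: otherwise $N(1,1)=2$, so $\phi(1,1)=0$ and $\phi$ is not an NCP-function.
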